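\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[boxruled]{algorithm2e}
\def\1{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Analysis of Sparse Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dueling bandit problem, a learner sees only noisy comparisons of one arm with another. Jamieson, Katariya, Deshpande and Nowak proposed the SECS algorithm to find the Borda winner quickly when the leading arms differ against only a few opponents. We give a short proof of their main theorem, the sample complexity guarantee for SECS. A two-line argument bounds the test statistic below by a monotone function of the data, and this one inequality yields both correctness and speed. The theorem needs a correction: as printed it is false, and a matrix from the original paper is a counterexample. Under the original hypothesis we prove the bound that the original argument reaches, which involves partial Borda gaps. We recover the printed bound whenever the partial gaps are comparable to the full gaps. The algorithm is unchanged, and the failure probability improves from $3\delta$ to $\delta$.
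\end{abstract}

\section{INTRODUCTION}

A dueling bandit algorithm learns about $n$ arms by choosing pairs and observing which member of each pair wins \citep{yue}. We consider the task of identifying the Borda winner, the arm most likely to beat a random opponent. Without further assumptions this takes about $\sum_j \Delta_j^{-2}$ duels, up to logarithmic factors, where $\Delta_j$ is the gap in Borda score between the winner and arm $j$.

\citet{jkdn} showed that sparsity can lower this cost. Their algorithm, Successive Elimination with Comparison Sparsity (SECS), compares two arms by selecting the $k$ opponents against which they appear to differ most and adding up these $k$ differences. The difficulty in the analysis is that the selected opponents depend on the data and need not be the right ones. The resulting sum is neither continuous nor monotone in the estimates, so confidence bounds cannot simply be substituted into it. The original proof passes back and forth between the true and empirical selections in two long chains of inequalities, one to protect the winner and one to eliminate the other arms.

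We observe that the sum has a monotone \emph{minorant}, which comes from the identity $y=|y|-2y^-$. Confidence bounds can be substituted into the minorant, and little else remains to be done.

We do not prove Theorem 2 of \citet{jkdn} word for word, because that statement is false. (Numbered references are to the arXiv version.) The last sentence of its proof equates the part of a Borda gap carried by $k$ opponents with the whole gap. This is valid under exact sparsity, but not under the approximate sparsity that the theorem assumes. We prove the bound as it stands before that substitution, and we show that no algorithm meets the printed bound in general.

This paper provides:
\begin{itemize}
\item A short, complete proof of the SECS guarantee in terms of partial gaps, with the original algorithm, thresholds and hypothesis (Theorem~\ref{upper}). It relies only on the inequalities of Hoeffding and Bernstein.
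\item The printed bound itself under exact sparsity, and more generally when the differences outside the largest $k$ are small in total (Corollary~\ref{printed}).
\item A demonstration that a correction is unavoidable (Theorem~\ref{lower} and the end of Section~\ref{analysis}).
\end{itemize}

\section{PROBLEM SETUP}

Write $[n]=\{1,\dots,n\}$. Arm $i$ beats arm $j$ with unknown probability $p_{i,j}=1-p_{j,i}$, independently across duels. The \emph{Borda score} of arm $i$ is $s_i=\frac1{n-1}\sum_{j\ne i}p_{i,j}$. We assume that one arm has the strictly largest score, call it arm $1$, and put $\Delta_j=s_1-s_j\in(0,1]$ for $j>1$. The algorithm does not know this labeling. Logarithms are natural, and $y^-=\max\{-y,0\}$.

Playing an arm against random opponents estimates its score, so any best-arm method, such as Successive Elimination \citep{evendar}, can find the Borda winner \citep{urvoy}. This is called the \emph{Borda reduction}. A separate result of \citet{jkdn} shows that it is nearly optimal in the absence of structure. \citet{heckel} extend that lower bound to ranking, and we do not revisit it. Sparsity also plays a role in ranking experts \citep{saad23} and in finding a Condorcet winner \citep{saad26}, but those works analyze different algorithms in different models. SECS is reviewed in the survey of \citet{bengs}. We know of no proof of its guarantee other than the original one, and of no earlier correction.

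\section{MOTIVATION}

\subsection{Two matrices with similar Borda gaps}

We recall two examples from \citet{jkdn}, with $\epsilon=1/5$ and $a=\epsilon/(n-1)$. In both, $p_{2,j}=\frac34$ and $p_{i,j}=\frac12$ for $i,j\ge3$. The first rows are
\begin{align*}
P_1:\quad (p_{1,2},\dots,p_{1,n})&=\left(\tfrac12,\ \tfrac34,\ \dots,\ \tfrac34,\ \tfrac34+\epsilon\right),\\
P_2:\quad (p_{1,2},\dots,p_{1,n})&=\left(\tfrac12+a,\ \tfrac34+a,\ \dots,\ \tfrac34+a\right).
\end{align*}
Both matrices have $\Delta_j>\frac14$ for $j\ge3$. The gap $\Delta_2$ is $a$ in $P_1$ and $\frac n{n-1}a$ in $P_2$. In $P_1$ a single opponent accounts for the whole advantage of arm $1$ over arm $2$. In $P_2$ each opponent accounts for only a $1/n$ fraction of it.

\subsection{A lower bound for $P_2$}

Section 3.1 of \citet{jkdn} argues that $P_2$ requires $\Omega(n^2)$ duels. We will use the following explicit form of their observation, proved in Appendix~\ref{applower}.

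\begin{theorem}\label{lower}
Let $n\ge3$, and let $P_2'$ be $P_2$ with the labels $1$ and $2$ exchanged. Suppose that on each of $P_2$ and $P_2'$ an algorithm returns the Borda winner within $N$ duels with probability at least $0.7$. Then $N\ge(n-1)^2/4$.
\end{theorem}

We will see that the sparsity hypothesis admits both matrices. A valid guarantee that is nearly linear in $n$ on $P_1$ must therefore distinguish them by more than the order of their Borda gaps.

\section{ALGORITHM AND ANALYSIS}\label{analysis}

Algorithm~\ref{secs} restates SECS. Its original input range $k\in[n-2]$ forces $n\ge3$, which we assume throughout; we also allow $k=0$. We take $\delta\le1/3$, since the original guarantee is vacuous otherwise.

Let $I_t$ be uniform on $[n]$, and let $Z^{(t)}_{i,j}$ be Bernoulli with mean $p_{i,j}$ for $i\ne j$, all independent. Set $Z^{(t)}_{i,i}=0$. The estimates
\[
\widehat p_{i,j,t}=\frac nt\sum_{u=1}^t Z^{(u)}_{i,j}\1_{I_u=j},
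\qquad
\widehat s_{i,t}=\frac{n}{(n-1)t}\sum_{u=1}^t Z^{(u)}_{i,I_u}
\]
are unbiased for $p_{i,j}$ ($i\ne j$) and $s_i$. They are defined for all arms, although the algorithm sees them only while $i$ is active. With $\ell_t=\log(4nt^2/\delta)$, the confidence widths are
\[
B_t=\frac n{n-1}\sqrt{\frac{2\ell_t}{t}},
\qquad
C_t=\sqrt{\frac{2n\log(4n^2t^2/\delta)}{t}}+\frac{2n\log(4n^2t^2/\delta)}{3t}.
\]
For $\Omega\subseteq[n]$ and $i\neq j$, put
\begin{align*}
\Delta_{i,j}(\Omega)&=2p_{i,j}-1+\sum_{\omega\in\Omega\setminus\{i,j\}}(p_{i,\omega}-p_{j,\omega}),\\
\nabla_{i,j}(\Omega)&=\sum_{\omega\in\Omega\setminus\{i,j\}}|p_{i,\omega}-p_{j,\omega}|.
\end{align*}
Replacing each $p$ by its estimate at time $t$ gives $\widehat\Delta_{i,j,t}$ and $\widehat\nabla_{i,j,t}$. The test statistic is $U_{i,j,t}=\widehat\Delta_{i,j,t}(W)$, where $W$ is any set of size $k$ that maximizes $\widehat\nabla_{i,j,t}$.

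\begin{algorithm}[ht]
Input: sparsity $k\in\{0,\dots,n-2\}$, time gate $T_0$, confidence $\delta$\\
$A_1=[n]$, $t=1$\\
\While{$|A_t|>1$}{
Draw $I_t$ and observe $Z^{(t)}_{j,I_t}$ for each $j\in A_t$.\\
Form $A_{t+1}$ by deleting each $j\in A_t$ for which some other $i\in A_t$ satisfies\\
\qquad \textbf{Rule 1:} $t>T_0$ and $U_{i,j,t}>6(k+1)C_t$, \quad or\\
\qquad \textbf{Rule 2:} $\widehat s_{i,t}-\widehat s_{j,t}>B_t$.\\
$t\leftarrow t+1$
}
Return the remaining arm.
\caption{SECS \citep{jkdn}}\label{secs}
\end{algorithm}

For $j>1$, fix a set $\Omega_j$ of size $k$ that maximizes $\nabla_{1,j}$. The \emph{partial gap} of arm $j$ is $D_j=\Delta_{1,j}(\Omega_j)\le k+1$. On the same scale, its full gap is $\Delta_{1,j}([n])=(n-1)\Delta_j$.

\begin{definition}[\citealp{jkdn}]\label{sparse}
Arm $j>1$ is \emph{$(\gamma,k)$-approximately sparse} if $\nabla_{1,j}(\Omega\setminus\Omega_j)\le\gamma D_j$ for every $\Omega\subseteq[n]$ with $|\Omega|\le k$.
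\end{definition}

For $\gamma>0$ this forces $D_j\ge0$. We measure all times by the function
\[
T(r)=\frac{32}{r^2}\log\frac{32n}{\delta r^2}\qquad(r>0),
\]
which is decreasing on the interval where it is positive.

\begin{theorem}\label{upper}
Run SECS with $T_0=T(R)>0$. Suppose that every arm $j>1$ is $(\frac13,k)$-approximately sparse or satisfies $\Delta_j\ge R$. Put
\[
r_j=\frac{D_j}{36(k+1)\sqrt n},
\qquad
g_j=\max\big\{\Delta_j,\ \min\{R,r_j\}\big\}.
\]
With probability at least $1-\delta$, SECS returns arm $1$ after at most
\[
2\sum_{j>1}\big(1+T(g_j)\big)
\]
samples.
\end{theorem}

Thus SECS behaves like Successive Elimination with each gap $\Delta_j$ enlarged to $g_j$. Up to an absolute constant, this is the bound in the last display of the original proof. To put it in the form of the original statement, let $\phi(r)=r^{-2}\log\frac{n}{\delta r^2}$, with $\phi(0)=\infty$, and for $G=(G_j)_{j>1}$ let
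\[
H(G)=\sum_{j>1}\min\left\{\max\left\{\phi(R),\ \frac{(k+1)^2}{n}\,\phi(G_j)\right\},\ \phi(\Delta_j)\right\}.
\]
Theorem 2 of \citet{jkdn} asserts the bound $cH(\Delta)$, with probability $1-3\delta$, under the hypothesis of Theorem~\ref{upper}.

\begin{corollary}\label{printed}
There is an absolute constant $c$ such that the bound in Theorem~\ref{upper} is at most $cH(G)$ whenever all $G_j\in[0,1]$ and $(n-1)G_j\le2D_j$ for each $j$ with $\Delta_j<R$. In particular:
\begin{enumerate}
\item The choice $G_j=\max\{D_j,0\}/(n-1)$ is always valid.
\item The printed bound $cH(\Delta)$ is valid if $\nabla_{1,j}([n]\setminus\Omega_j)\le D_j$ for each $j$ with $\Delta_j<R$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{appupper}. By part 2, the original theorem is true exactly as printed if the restriction $|\Omega|\le k$ is deleted from Definition~\ref{sparse}. One may therefore repair either its conclusion or its hypothesis, and both repairs follow from Theorem~\ref{upper}.

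To see that a repair is needed, take $k=1$, $R=\frac14$ and $\delta=0.1$. In $P_2$ we have $p_{1,\omega}-p_{2,\omega}=a$ for every $\omega\ge3$, and $D_2=3a$. Hence arm $2$ is $(\frac13,1)$-approximately sparse, and the arms $j\ge3$ have $\Delta_j\ge R$. The term $j=2$ of $H(\Delta)$ is $O(n\log n)$, and each other term is $O(\log n)$. The printed theorem would thus give success within $O(n\log n)$ samples, with probability $0.7$, on $P_2$ and on its relabeling $P_2'$. This contradicts Theorem~\ref{lower} for large $n$.

With the same inputs, Theorem~\ref{upper} gives $O(n^2\log n)$ on $P_2$. On $P_1$, arm $2$ is exactly sparse with $D_2=\epsilon$, and it gives $O(n\log n)$. The improvement that SECS was designed to achieve is unaffected.

\appendix

\section{Proof of Lower Bound}\label{applower}

This appendix serves only the counterexample and is not used in the upper bound.

\begin{proof}[Proof of Theorem~\ref{lower}]
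Corresponding entries $p,q$ of $P_2,P_2'$ lie in $[0.15,0.85]$ and differ by at most $2a$. Since $\log z\le z-1$, the Kullback--Leibler divergence of any one duel is
\[
p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\le\frac{(p-q)^2}{q(1-q)}\le32a^2 .
\]
Cut the algorithm off after $N$ duels. By the chain rule, the divergence between the two laws of its history is at most $32a^2N$. The event that it has returned arm $1$ has probability at least $0.7$ under $P_2$ and at most $0.3$ under $P_2'$. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives $32a^2N\ge2(0.4)^2$. Hence $N\ge1/(100a^2)=(n-1)^2/4$.
\end{proof}

\section{Proof of Upper Bound}\label{appupper}

We keep the usual outline for elimination algorithms \citep{evendar}, and the two concentration inequalities are those chosen by \citet{jkdn}. The following lemma replaces both of their chains of inequalities. Like those chains, it exploits the maximality of the selected set.

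\begin{lemma}\label{select}
Let $y\in\mathbb R^n$, and let $W$ maximize $\sum_{\omega\in W}|y_\omega|$ among sets of size $k$. For every $S\subseteq[n]$ with $|S|\le k$,
\[
\sum_{W}y_\omega\ \ge\ \sum_{S}y_\omega-2\sum_{W\setminus S}y_\omega^- .
\]
\end{lemma}

\begin{proof}
We have $\sum_W|y_\omega|\ge\sum_S|y_\omega|$ and $\sum_Wy_\omega^-\le\sum_Sy_\omega^-+\sum_{W\setminus S}y_\omega^-$. Subtract twice the second inequality from the first and use $y_\omega=|y_\omega|-2y_\omega^-$.
\end{proof}

With $S$ and $W$ held fixed, the right side is nondecreasing in every coordinate of $y$. We also need one numerical estimate, which serves both elimination rules.

\begin{lemma}\label{time}
If $0<r\le1$ and $t\ge\lfloor T(r)\rfloor$, then $\ell_t/t\le r^2/12$.
\end{lemma}

\begin{proof}
Since $\ell_t>2$, the ratio $\ell_t/t$ decreases on $t\ge1$, so take $t=\lfloor T(r)\rfloor$. With $L=\log\frac{32n}{\delta r^2}\ge1$ we have $31L/r^2\le t\le32L/r^2$. Using $\delta/n\le\frac19$ and $\frac23L\le\frac e4L\le e^{L/4}$, we get $e^{\ell_t}\le\frac{4\delta}{n}L^2e^{2L}\le e^{5L/2}$. Thus $\ell_t/t\le5r^2/62\le r^2/12$.
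\end{proof}

Finally, consider an average of $t$ i.i.d.\ variables with variance at most $v$ and values in an interval of length $b$. For either fixed direction, the probability that it deviates from its mean by more than
\[
b\sqrt{\frac z{2t}}\quad\text{(Hoeffding)}
\qquad\text{or by more than}\qquad
\sqrt{\frac{2vz}t}+\frac{2bz}{3t}\quad\text{(Bernstein)}
\]
is at most $e^{-z}$ \citep[Chapter 2]{blm}.

\begin{proof}[Proof of Theorem~\ref{upper}]\mbox{}

\noindent\textbf{Step 1: The good event.}
We claim that, with probability at least $1-\delta$, for all $j>1$ and $t\ge1$,
\begin{enumerate}
\item[(a)] $\widehat p_{1,\omega,t}\ge p_{1,\omega}-C_t$ for $\omega\ne1$, and $\widehat p_{j,\omega,t}\le p_{j,\omega}+C_t$ for $\omega\ne j$;
\item[(b)] $\widehat s_{1,t}-\widehat s_{j,t}\ge-B_t$;
\item[(c)] $\widehat s_{1,t}-\widehat s_{j,t}>B_t$ if $t=\lfloor T(\Delta_j)\rfloor$.
\end{enumerate}
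By Bernstein with $b=v=n$, each inequality in (a) fails with probability at most $\delta/(4n^2t^2)$. The difference in (b) and (c) has mean $\Delta_j>0$, and Hoeffding applies to it with $b=\frac{2n}{n-1}\le3$. Taking $z=\ell_t$ shows that each instance of (b) fails with probability at most $\delta/(4nt^2)$.

For (c), take $z=\log\frac{32n}{\delta\Delta_j^2}$, so that $t\ge31z/\Delta_j^2$. By Lemma~\ref{time},
\[
b\sqrt{\frac z{2t}}+B_t\le\frac32\left(\sqrt{\frac2{31}}+\sqrt{\frac16}\right)\Delta_j\le\frac32(0.255+0.409)\Delta_j<\Delta_j .
\]
So each instance of (c) fails with probability at most $e^{-z}\le\delta/(32n)$. The failure probabilities sum to at most $(\frac{\pi^2}{12}+\frac1{32})\delta<\delta$. From now on, assume (a)--(c).

\medskip
\noindent\textbf{Step 2: One inequality for Rule 1.}
Let $j>1$ have $\Delta_j<R$, so that it is $(\frac13,k)$-approximately sparse. We claim that for all $t$,
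\begin{equation}\label{key}
\min\{U_{1,j,t},\,-U_{j,1,t}\}\ \ge\ \tfrac13D_j-(6k+2)C_t .
\end{equation}
Put $x_\omega=p_{1,\omega}-p_{j,\omega}$ and $y_\omega=\widehat p_{1,\omega,t}-\widehat p_{j,\omega,t}$ for $\omega\notin\{1,j\}$, and set both to zero at $1$ and $j$. By (a), $y_\omega\ge x_\omega-2C_t$. Also by (a), each of $U_{1,j,t}$ and $-U_{j,1,t}$ is at least $2p_{1,j}-1-2C_t+\sum_Wy_\omega$ for some $W$ as in Lemma~\ref{select}. Apply that lemma with $S=\Omega_j$ and substitute the lower bound on $y$:
\[
\sum_Wy_\omega
\ \ge\ \sum_{\Omega_j}x_\omega-2\sum_{W\setminus\Omega_j}x_\omega^--6kC_t
\ \ge\ \sum_{\Omega_j}x_\omega-\tfrac23D_j-6kC_t .
\]
The second inequality is the sparsity hypothesis. Since $2p_{1,j}-1+\sum_{\Omega_j}x_\omega=D_j$, this proves \eqref{key}.

\medskip
\noindent\textbf{Step 3: Correctness and sample complexity.}
Suppose that arm $1$ is active in round $t$. By (b), Rule 2 does not remove it. If $t>T_0$, then by (c) every arm with $\Delta_j\ge R$ has already been removed, because $T(\Delta_j)\le T_0$. Each remaining rival $j$ satisfies \eqref{key} and $D_j\ge0$, so $U_{j,1,t}<6(k+1)C_t$, and Rule 1 does not remove arm $1$ either. Hence arm $1$ is never removed.

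Next, each arm $j>1$ is removed no later than round $t=\lfloor T(g_j)\rfloor+1$. If $g_j=\Delta_j$, this follows from (c). Otherwise $\Delta_j<g_j=\min\{R,r_j\}$. Then \eqref{key} applies, $t>T_0$, and $\sqrt n\,g_j\le1$. Lemma~\ref{time} and $\log(4n^2t^2/\delta)\le2\ell_t$ give
\[
C_t\le\sqrt{\frac{ng_j^2}3}+\frac{ng_j^2}9\le\sqrt n\,g_j\le\frac{D_j}{36(k+1)} .
\]
By \eqref{key}, $U_{1,j,t}\ge(6k+10)C_t>6(k+1)C_t$, so Rule 1 removes $j$ if it is still active.

Round $t$ uses $|A_t|\le2|A_t\setminus\{1\}|$ samples. Summing over rounds gives at most $2\sum_{j>1}(1+T(g_j))$ samples.
\end{proof}

It remains to translate the bound into the original notation.

\begin{proof}[Proof of Corollary~\ref{printed}]
On $(0,1]$ the function $\phi$ decreases, and $n/(\delta r^2)\ge9$ gives $1+T(r)\le97\phi(r)$. It therefore suffices to bound $\phi(g_j)$ by a constant times the $j$th term of $H(G)$. If $\Delta_j\ge R$ or $G_j=0$, that term is $\phi(\Delta_j)\ge\phi(g_j)$. Otherwise $D_j\ge\frac{n-1}2G_j\ge\frac n3G_j>0$, so
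\[
\frac1{r_j^2}\le108^2\,\frac{(k+1)^2}{nG_j^2}\le\frac{9^5n}{G_j^2},
\qquad\text{and hence}\qquad
\phi(r_j)\le7\cdot108^2\,\frac{(k+1)^2}n\,\phi(G_j).
\]
Now use $\phi(g_j)\le\min\{\max\{\phi(R),\phi(r_j)\},\phi(\Delta_j)\}$.

Part 1 follows because $D_j\le n-1$ always, and $D_j\ge0$ when $\Delta_j<R$. Part 2 follows from $(n-1)\Delta_j\le D_j+\nabla_{1,j}([n]\setminus\Omega_j)\le2D_j$.
\end{proof}

\end{document}
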